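# Stability of Perfect Dependence between Events

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper dependence measure equals $\pm1$ exactly when two events are perfectly dependent. For $n$ events, a matrix of pairwise values filled with ones therefore means that the events are nested, and a matrix filled with $\pm1$ means that they form a tree. We ask what follows when the entries are only close to these values. We answer the question for Cole's coefficient $C$, measuring the error in each event relative to its variance and allowing randomized approximations. If all pairs satisfy $C\ge1-\varepsilon$, the events lie within $\frac\varepsilon2\log_2\min(n,1/\varepsilon)+O(\varepsilon)$ of a nested family, whatever their probabilities, and the constant $\frac12$ is optimal. If only $|C|\ge1-\varepsilon$ is known, the distance to a tree need not tend to zero with $\varepsilon$. For $\varepsilon\le\frac12$ and event probabilities in $[\kappa,1-\kappa]$ with $\kappa\le\frac14$, its worst case has exact order $\min\{1,\varepsilon\log(\varepsilon^{-1}\log\kappa^{-1})\}$. Yule's $Q$ and tetrachoric correlation give no such relative guarantee even for two events, although $Q\ge1-\varepsilon$ for all pairs yields a nested family within absolute error $3\sqrt\varepsilon$.

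## 1 Introduction

Dependence measures for events are defined for pairs, but they are often reported as a matrix and read as a statement about a whole family. Pohle, Dimitriadis and Wermuth (2024) call a measure *proper* if it satisfies five axioms. One of them, attainability, reserves the values $\pm1$ for perfect dependence. Their case study finds large values of Cole's $C$ and Yule's $Q$ among fourteen drug consumption events and relates them to the gateway hypothesis. In its idealized form, this hypothesis says that the events are nested.

Attainability supports such a reading when every entry is exactly 1. It is silent when every entry is 0.99, because the exceptions for different pairs may concern different people and may add up. In this paper, we determine how far they can add up.

### 1.1 Motivating Example

Table 1 shows hypothetical answers of 1,000 people to four binary items. The first five patterns are compatible with $A_1\subseteq A_2\subseteq A_3\subseteq A_4$, and the last three are not.

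| pattern | 0000 | 0001 | 0011 | 0111 | 1111 | 1011 | 0010 | 1100 |
|---|---|---|---|---|---|---|---|---|
| count | 400 | 50 | 50 | 50 | 420 | 10 | 10 | 10 |

*Table 1: Four events whose pairwise Cole coefficients all lie between 0.94 and 0.96.*

For every $i<j$, exactly ten people belong to $A_i\setminus A_j$. Any two items can thus be made nested by changing five answers per item. Making all four nested takes forty changes, or ten per item. We show that in the worst case the cost keeps growing by the same amount whenever the number of items doubles, until the number of items reaches roughly $1/(1-C)$. If strong negative dependence is allowed as well, the growth does not stop there.

### 1.2 Plan of the Paper

Section 2 defines the distance of a family of events from perfect dependence. Section 3 treats positive dependence and gives bounds with the optimal leading constant. Section 4 allows both signs and determines the worst-case distance up to absolute constants. Section 5 considers Yule's $Q$ and tetrachoric correlation, and Section 6 concludes. All proofs are in the Appendix.

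### 1.3 Literature

The exact case is classical. Nested items form a perfect scale in the sense of Guttman (1944). Pairwise perfectly dependent events are compatible splits, which can be represented on a tree (Buneman, 1971). In genetics such a tree is called a perfect phylogeny (Gusfield, 1991).

The coefficient of Cole (1949) is used in both fields. Under positive dependence it is the pairwise scalability coefficient of Loevinger (1948) and Mokken (1971). It also equals $D'$ of Lewontin (1964), and large pairwise values of $|D'|$ are used to define haplotype blocks (Gabriel et al., 2002). We are not aware of earlier sharp bounds that lead from these pairwise values to a scale or a tree. Work on near-perfect phylogeny, such as Awasthi et al. (2012), assumes that a good tree exists and asks how to find one.

The closest mathematical results concern testing a sequence for monotonicity (Dodis et al., 1999; Ergün et al., 2000; Belovs, 2018). The binary search argument from this literature shows that $n$ events with $\mathbb P(A_i\setminus A_j)\le\varepsilon$ for $i<j$ are within absolute error $O(\varepsilon\log n)$ of a nested family, and we do not claim this order as new. For nested families, our contribution is the optimal constant, together with relative error bounds that depend neither on $n$ nor on the event probabilities. The problem for trees resembles the tree approximation lemma of Gromov (1987), which concerns metrics and loses the logarithm of the number of points.

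We borrow three devices: dyadic blocks from monotonicity testing, bracket matching as in Greene and Kleitman (1976), and the binary indexing of Fenwick (1994).

## 2 Dependence Concepts for Families of Events

### 2.1 Setup

Let $\mathcal A=(A_1,\dots,A_n)$ be events with probabilities in $(0,1)$. We write $p_A=\mathbb P(A)$, $p_i=\mathbb P(A_i)$ and $s(A)=p_A(1-p_A)$. To allow randomization, we assume that the probability space carries a uniform random variable independent of $\mathcal A$. Logarithms without a subscript are natural.

For $p=p_A$, $q=p_B$ and $\sigma=\mathbb P(A\cap B)-pq$, Cole's coefficient is
$$
C(A,B)=\begin{cases}\sigma/\big(\min(p,q)-pq\big),&\sigma\ge0,\\ \sigma/\big(pq-\max(0,p+q-1)\big),&\sigma<0.\end{cases}
$$
Complementing one event reverses its sign. Since $\sigma=p(1-q)-\mathbb P(A\setminus B)$, the definition gives, for $0<\varepsilon<1$,
$$
\begin{aligned}
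C(A,B)\ge1-\varepsilon&\iff\mathbb P(A\setminus B)\le\varepsilon p(1-q)&&\text{if }p\le q,\\
C(A,B)\le-(1-\varepsilon)&\iff\mathbb P(A\cap B)\le\varepsilon pq&&\text{if }p+q\le1.
\end{aligned}\tag{1}
$$

### 2.2 Distance from Perfect Dependence

Following Pohle et al. (2024), two events are perfectly dependent if some cell of their $2\times2$ table has probability zero. The dependence is positive if $A\setminus B$ or $B\setminus A$ is such a cell. We apply these terms to events of probability 0 or 1 as well.

**Definition 2.1 (Chains and Tree Families).** A family of events is a *chain* if every two members are perfectly positively dependent. It is a *tree family* if every two members are perfectly dependent.

Up to null sets, a chain is totally ordered by inclusion. For a tree family, the outcomes can be placed on the vertices of a tree so that each nontrivial event is one side of an edge.

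**Definition 2.2 (Relative Distance).** Let
$$
\operatorname{dist}_{\rm ch}(\mathcal A)=\inf\ \max_{i}\frac{\mathbb P(A_i\,\Delta\,\tilde A_i)}{s(A_i)},
$$
where the infimum is over all chains $(\tilde A_1,\dots,\tilde A_n)$. Define $\operatorname{dist}_{\rm tr}(\mathcal A)$ in the same way with tree families.

Dividing by $s(A_i)$ ensures that rare events have to be approximated and cannot simply be discarded. Replacing each event by $\emptyset$ or by the whole space shows that
$$
\operatorname{dist}_{\rm tr}(\mathcal A)\le\operatorname{dist}_{\rm ch}(\mathcal A)\le2.
$$
All our lower bounds use the following observation.

**(O)** If a cell of the table of $(\tilde A,\tilde B)$ is null, then the corresponding cell of $(A,B)$ is contained in $(A\Delta\tilde A)\cup(B\Delta\tilde B)$ up to a null set.

## 3 Strong Positive Dependence

### 3.1 Distance from a Chain

**Theorem 3.1.** *Let $0<\varepsilon<1$ and $C(A_i,A_j)\ge1-\varepsilon$ for all $i\ne j$. Then*

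*(i) $\operatorname{dist}_{\rm ch}(\mathcal A)\le\frac\varepsilon2\log_2n$,*

*(ii) $\operatorname{dist}_{\rm ch}(\mathcal A)\le\frac\varepsilon2\log_2\frac1\varepsilon+12\varepsilon$.*

*In both cases the chain can be chosen to increase with the probabilities $p_i$.*

The factor $\frac12$ cannot be lowered in either bound, even if arbitrary tree families are admitted as approximations.

**Proposition 3.2.** *Let $n=2^d$ with $d\ge1$, and let $0<\varepsilon\le1/(4nd)$. There are $n$ events with probabilities in $[\frac14,\frac34]$ and $C\ge1-\varepsilon$ for all pairs such that*
$$
\operatorname{dist}_{\rm tr}(\mathcal A)\ge(1-2nd\varepsilon)^2\,\frac\varepsilon2\log_2n .
$$

For fixed $d$ and $\varepsilon\to0$, this matches (i). For $d=\lfloor\log_2\frac1\varepsilon-2\log_2\log_2\frac1\varepsilon\rfloor$ we have $nd\varepsilon\to0$, and it matches (ii). The worst-case distance over all finite families with $C\ge1-\varepsilon$ is therefore
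$$
\Big(\tfrac12+o(1)\Big)\,\varepsilon\log_2\frac1\varepsilon\qquad(\varepsilon\to0).
$$

Theorem 3.1 applies in particular to empirical distributions. Suppose that each respondent's answers are replaced by the nearest nested pattern. The average number of changes per respondent is then at most $\frac\varepsilon2\log_2n\cdot\sum_is(A_i)$, and this consequence involves no randomization.

### 3.2 A General Bound

The theorem follows from a statement that refers to no particular dependence measure.

**Proposition 3.3.** *Let $(\Theta,\mu)$ be a measure space. For $\vartheta\in\Theta$, let $I(\vartheta)\subseteq\{1,\dots,n\}$ be a possibly empty set of consecutive indices, and let $\pi_i(\vartheta)$, $i\in I(\vartheta)$, be positive numbers with sum at most 1, all depending measurably on $\vartheta$. Suppose that*
$$
\mathbb P(A_i\setminus A_j)\le\mu\{i,j\in I\}\qquad\text{for all }i<j .
$$
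*Suppose also that the numbers*
$$
b_i=\frac12\int_{\{i\in I\}}\log_2\frac1{\pi_i}\,d\mu
$$
*are finite. Then there are events $\tilde A_1\subseteq\dots\subseteq\tilde A_n$ with $\mathbb P(A_i\Delta\tilde A_i)\le b_i$ for all $i$.*

Cole's normalization fits this statement exactly. For $p_i\le p_j$, the product $p_i(1-p_j)$ in (1) is the probability that $U<p_i\le p_j<V$ for independent uniform variables $U$ and $V$.

## 4 Strong Dependence of Either Sign

### 4.1 Distance from a Tree Family

Let $\Psi(\varepsilon,\kappa)$ be the supremum of $\operatorname{dist}_{\rm tr}(\mathcal A)$ over all finite families with probabilities in $[\kappa,1-\kappa]$ and $|C(A_i,A_j)|\ge1-\varepsilon$ for all $i\ne j$.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that, for $0<\varepsilon\le\frac12$ and $0<\kappa\le\frac14$,*
$$
c_0\min\Big\{1,\ \varepsilon\log\frac{\log(1/\kappa)}\varepsilon\Big\}\ \le\ \Psi(\varepsilon,\kappa)\ \le\ 160\min\Big\{1,\ \varepsilon\log\frac{\log(1/\kappa)}\varepsilon\Big\}.
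$$

Allowing both signs thus adds a term of order $\varepsilon\log\log(1/\kappa)$ to the rate of Section 3. For an empirical distribution with $N\ge4$ observations we may take $\kappa=1/N$, so the new term is at most of order $\varepsilon\log\log N$.

### 4.2 Construction and Obstruction

The upper bound comes from an explicit construction.

**Proposition 4.2.** *Let $0<\varepsilon<1$ and $|C(A_i,A_j)|\ge1-\varepsilon$ for all $i\ne j$. Let $L$ be the number of intervals $\big(\frac12e^{-(m+1)\varepsilon},\frac12e^{-m\varepsilon}\big]$, $m=0,1,\dots$, that contain one of the numbers $\min(p_i,1-p_i)$. Then*
$$
\operatorname{dist}_{\rm tr}(\mathcal A)\le40\,\varepsilon\,\lceil\log_2(L+1)\rceil ,
$$
*and this bound is achieved by a tree family in $\sigma(A_1,\dots,A_n)$.*

The tree cannot simply be read off the signs of the coefficients. For example, a very rare event may lie inside the small overlap of two nearly disjoint events. The construction decides such conflicts through binary search over the $L$ size classes, so that each event is affected by only logarithmically many decisions.

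The next result shows that rare events can cause an unavoidable loss.

**Proposition 4.3.** *Let $d\ge1$ be an integer and $0<\varepsilon\le1/(4d)$. There is a finite family with probabilities in $[(\varepsilon/4)^{2^d},\frac12]$, in which every two events are disjoint or have $C\ge1-\varepsilon$, such that*
$$
\operatorname{dist}_{\rm tr}(\mathcal A)\ge\tfrac3{16}\,d\varepsilon .
$$

Taking $\varepsilon=1/(4d)$ gives families whose coefficients are all arbitrarily close to $\pm1$, but whose distance from every tree family is at least $3/64$. By Theorem 4.1, this requires probabilities that are doubly exponentially small in $1/\varepsilon$.

## 5 Yule's $Q$ and Tetrachoric Correlation

Yule's $Q$ equals $(OR-1)/(OR+1)$, where $OR$ is the odds ratio. Tetrachoric correlation is the parameter of the Gaussian copula that reproduces the table. Both are proper (Pohle et al., 2024), but neither has an analogue of Theorem 3.1.

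**Proposition 5.1.** *Let $p_A=p_B=p\le\frac12$ and $\mathbb P(A\cap B)=p/2$. Then $\operatorname{dist}_{\rm tr}(A,B)\ge\frac14$, while $Q(A,B)$ and the tetrachoric correlation tend to 1 as $p\to0$.*

The case study of Pohle et al. (2024) reports that $Q$ clearly exceeds $C$ for the rarely used drugs. Proposition 5.1 shows that such values of $Q$ do not by themselves indicate approximate nesting. In absolute terms, $Q$ does give a guarantee, and no logarithm appears in it.

**Proposition 5.2.** *Let $0<\varepsilon<1$ and $Q(A_i,A_j)\ge1-\varepsilon$ for all $i\ne j$. Then there is a chain with $\mathbb P(A_i\Delta\tilde A_i)\le3\sqrt\varepsilon$ for all $i$. Already for $n=2$, an error of at least $\sqrt\varepsilon/10$ can be unavoidable.*

## 6 Conclusion

Proper measures agree on which families are perfectly dependent, but they differ in what nearly perfect values imply. Cole coefficients uniformly close to 1 certify approximate nesting for any number of events, however rare. Coefficients uniformly close to $\pm1$ certify an approximate tree unless some events, or their complements, are extraordinarily rare.

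We have found the optimal leading constant only for positive dependence. The constants in Theorem 4.1 are far apart, and we have not tried to optimize them. All results use the weakest pairwise coefficient, and we make no claim about averages of coefficients.

## Appendix: Proofs

Sections A.1–A.3 prove the results in the order in which they were stated. Two auxiliary lemmas are proved in Section A.4.

A *dyadic block* in $\{1,\dots,2^d\}$ is a subset $D=\{m2^j+1,\dots,(m+1)2^j\}$ with integers $m\ge0$ and $1\le j\le d$. Its lower and upper halves are denoted by $D^-$ and $D^+$. There are $2^d-1$ blocks, and every index lies in $d$ of them. For $k<l$, exactly one block has $k\in D^-$ and $l\in D^+$.

### A.1 Proofs for the Results in Section 3

**Proof of Theorem 3.1.** Order the events so that $p_1\le\dots\le p_n$. Let $U,V$ be independent and uniform on $(0,1)$, let $\mu$ be $\varepsilon$ times their joint law, and put $I=\{i:U<p_i<V\}$. Then $\mu\{i,j\in I\}=\varepsilon p_i(1-p_j)$ for $i\le j$. By (1), Proposition 3.3 applies, and the choice $\pi_i=1/n$ gives (i).

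For (ii), let $t_i=\operatorname{logit}p_i$. Group the events according to the interval $[m\varepsilon,(m+1)\varepsilon)$, $m\in\mathbb Z$, that contains $t_i$, and choose one representative from each nonempty group.

For probabilities $p\le q$ in the same group, $q-p\le(e^\varepsilon-1)p(1-q)$. Moreover, $p(1-q)$ is at most $p(1-p)$ and at most $q(1-q)$. Hence an event $A$ and its representative $R$ satisfy
$$
\mathbb P(A\Delta R)\le(e^\varepsilon-1+2\varepsilon)s(A)\le4\varepsilon s(A),\qquad s(R)\le e^\varepsilon s(A). \tag{2}
$$
The second bound holds because $\log(p(1-p))$ has derivative $1-2p$ with respect to $\operatorname{logit}p$.

We apply Proposition 3.3 to the representatives, with $\mu$ and $I$ defined as before. With $u=\operatorname{logit}U$ and $v=\operatorname{logit}V$, we take
$$
\pi_i=\frac\varepsilon6\big(e^{-(t_i-u)}+e^{-(v-t_i)}\big).
$$
Since the representatives belong to distinct groups,
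$$
\sum_{i\in I}e^{-(t_i-u)}\le1+\sum_{m\ge0}e^{-m\varepsilon}\le2+\frac1\varepsilon\le\frac3\varepsilon .
$$
The same holds for the second term, so $\sum_{i\in I}\pi_i\le1$.

We have $\log(1/\pi_i)\le\log(6/\varepsilon)+\min(t_i-u,\,v-t_i)$. Given $i\in I$, the variable $U$ is uniform on $(0,p_i)$. For $p_i\le\frac12$ this gives
$$
\mathbb E[t_i-u\mid i\in I]=\mathbb E\Big[\log\frac{p_i}U+\log\frac{1-U}{1-p_i}\ \Big|\ i\in I\Big]\le1+\log2 .
$$
For $p_i\ge\frac12$, the same bound holds for $v-t_i$. Thus $b_i\le\frac\varepsilon2s(A_i)\log_2(12e/\varepsilon)$.

Give each event the approximation of its representative. By (2), its relative error is at most
$$
4\varepsilon+(1+2\varepsilon)\frac\varepsilon2\log_2\frac{12e}\varepsilon\le\frac\varepsilon2\log_2\frac1\varepsilon+12\varepsilon ,
$$
where we used $\varepsilon\log_2(12e/\varepsilon)\le\log_2(12e)<5.1$. ∎

**Proof of Proposition 3.2.** Put $\lambda=2nd\varepsilon\le\frac12$, $a=\varepsilon(1-\lambda)^2/4$ and $g=d\varepsilon\le\frac18$. We specify the law of the string $(1_{A_1},\dots,1_{A_n})$ as follows.

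- For each dyadic block $D$, let $z^D$ be the string that is 0 below $D$, 1 on $D^-$, 0 on $D^+$ and 1 above $D$. It has probability $a$.
- Each of the $n-1$ nonconstant nondecreasing strings has probability $g$.
- The two constant strings share the remaining mass equally.

The remaining mass is at least $1-\lambda$, so $p_i$ and $1-p_i$ are at least $(1-\lambda)/2\ge\frac14$. For $i<j$ we have $\mathbb P(A_i\setminus A_j)=a$, and the other three cells have probability at least $g\ge a$. Hence $p_i\le p_j$ and $a\le\varepsilon p_i(1-p_j)$, so that $C(A_i,A_j)\ge1-\varepsilon$.

Let a tree family approximate $\mathcal A$ with relative error $\eta$. We may assume $\eta<g$, as the claimed bound is smaller than $g$. Each absolute error is at most $\eta/4$, so by (O) the null cell of the pair $i<j$ must be $\tilde A_i\setminus\tilde A_j$. The approximating string is therefore almost surely nondecreasing.

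Every nondecreasing string differs from $z^D$ in at least one position of each pair $(i,i+|D|/2)$, $i\in D^-$. Consequently,
$$
\frac{n\eta}4\ge\sum_i\mathbb P(A_i\Delta\tilde A_i)\ge a\sum_D\frac{|D|}2=\frac{adn}2 .
$$
This gives $\eta\ge2ad$, which is the claim. ∎

**Proof of Proposition 3.3.** Fix weights $w_1,\dots,w_n>0$. For each outcome, replace $(1_{A_1},\dots,1_{A_n})$ by a nearest nondecreasing string in the $w$-weighted Hamming distance, breaking ties by a fixed rule. This defines an increasing sequence of events in $\sigma(A_1,\dots,A_n)$. With the notation of Lemma A.1, its two parts give
$$
\sum_iw_i\,\mathbb P(A_i\Delta\tilde A_i)\le\frac1{2\log2}\sum_{i<j}K_{ij}\,\mu\{i,j\in I\}=\frac12\int\sum_{i\in I}w_i\log_2\frac{w_I}{w_i}\,d\mu\le\sum_iw_ib_i . \tag{3}
$$
The last step uses $\sum_{i\in I}w_i\log(w_I\pi_i/w_i)\le\sum_{i\in I}(w_I\pi_i-w_i)\le0$.

There are finitely many increasing sequences of $n$ events in $\sigma(A_1,\dots,A_n)$. Let $\mathcal H$ be the convex hull of their error vectors $(\mathbb P(A_i\Delta\tilde A_i))_i$. Every point of $\mathcal H$ is attained by selecting one of these sequences with the independent uniform variable.

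Suppose that no point of $\mathcal H$ is coordinatewise at most $b$. Strict separation of the compact set $\mathcal H$ from $b-[0,\infty)^n$ gives $w\ge0$ with $\min_{x\in\mathcal H}w^\top x>w^\top b$. The inequality persists under a small perturbation that makes all $w_i$ positive. This contradicts (3). ∎

### A.2 Proofs for the Results in Section 4

**Proof of Theorem 4.1.** Write $\ell=\log(1/\kappa)$ and $\Lambda=\log(\ell/\varepsilon)$, and note that $\Lambda>1$. In Proposition 4.2 we have $L+1\le2+\ell/\varepsilon\le2\ell/\varepsilon$. Hence $\lceil\log_2(L+1)\rceil\le2+\Lambda/\log2\le4\Lambda$. Together with $\Psi\le2$, this proves the upper bound.

By Proposition 3.2, with the choice of $d$ given after it, there is $c_1>0$ such that $\Psi(\varepsilon,\kappa)\ge c_1\varepsilon\log(1/\varepsilon)$ for all sufficiently small $\varepsilon$ and all $\kappa\le\frac14$. As $\Psi$ is nondecreasing in $\varepsilon$, this extends to all $\varepsilon\le\frac12$ after decreasing $c_1$. This proves the lower bound if $\varepsilon>\frac14$. It also proves it if $\ell\le\varepsilon^{-4}$, since then $\Lambda\le5\log(1/\varepsilon)$.

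In the remaining case, $\log(4/\varepsilon)\le\varepsilon^{-2}\le\sqrt\ell$ and $\Lambda\le\frac54\log\ell$. Take
$$
d=\Big\lfloor\min\Big\{\tfrac12\log_2\ell,\ \frac1{4\varepsilon}\Big\}\Big\rfloor\ge1 .
$$
Then $2^d\log(4/\varepsilon)\le\ell$, that is, $(\varepsilon/4)^{2^d}\ge\kappa$. Proposition 4.3 gives $\Psi(\varepsilon,\kappa)\ge\frac3{16}\min\{\frac\varepsilon4\log_2\ell,\frac18\}$, which suffices. ∎

**Proof of Proposition 4.2.** Put $d=\lceil\log_2(L+1)\rceil$. We may assume $d\varepsilon\le\frac16$, since otherwise the bound exceeds 2. After complementing events, we may also assume that all probabilities are at most $\frac12$. Members of $\mathcal A$ with different indices are treated as different objects.

*Step 1: Classes and labels.* Order the events by decreasing probability, breaking ties arbitrarily. If $B$ precedes $A$, write $A\prec B$ when $C(A,B)>0$. Write $A\perp B$ when $C(A,B)<0$. By (1),
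$$
A\prec B\ \Rightarrow\ \mathbb P(A\setminus B)\le\varepsilon p_A,\qquad A\perp B\ \Rightarrow\ \mathbb P(A\cap B)\le\varepsilon p_Ap_B .
$$
The $L$ occupied intervals divide the events into classes, which we number $1,\dots,L$ from the rarest upwards.

For $1\le c\le L$, run through the events of class at most $c$ in the fixed order. Retain an event if it is $\perp$ to all events retained so far, and call the retained family $\Pi_c$. By Lemma A.2, the probabilities in $\Pi_c$ sum to at most 2.

We define labels $Z_c$ for events of class at most $c$ and for outcomes.

- For $M\in\Pi_c$, let $Z_c(M)=M$.
- For any other event $M$ of class at most $c$, let $Z_c(M)$ be the first $B\in\Pi_c$ with $M\prec B$. It exists because $M$ was not retained.
- For an outcome $\omega$, let $Z_c(\omega)$ be the first member of $\Pi_c$ containing $\omega$. If there is none, let $Z_c(\omega)=\omega$.

If $\omega\in M$ and $Z_c(\omega)\ne Z_c(M)$, then $\omega$ lies outside $Z_c(M)$ or in an earlier member of $\Pi_c$. All those earlier members are $\perp$ to $M$. Therefore
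$$
\mathbb P\{\omega\in M:Z_c(\omega)\ne Z_c(M)\}\le\varepsilon p_M+2\varepsilon p_M=3\varepsilon p_M . \tag{4}
$$

*Step 2: Binary indexing.* Let $c^-$ be obtained from $c$ by changing its last binary digit 1 to 0. For $1\le k\le L$, put
$$
F(k)=\{k,k^-,(k^-)^-,\dots\}\setminus\{0\},\qquad G(k)=\{c\le L:\ c^-<k\le c\},
$$
and $H(k)=F(k)\cup G(k)$. Note that $k\in G(k)$.

If $c\in H(k)$ is an odd multiple of $2^j$, then $|c-k|<2^j$. There is at most one such $c$ for each $j<d$, so $|H(k)|\le d$. If $c\in G(k)$ is an odd multiple of $2^j$, then $c^-$ is a multiple of $2^{j+1}$ and $0<k-c^-\le2^j$, so that $c^-\in F(k)\cup\{0\}$. It follows that
$$
c\in H(k)\quad\Rightarrow\quad c^-<k\ \text{ and }\ c^-\in H(k)\cup\{0\}. \tag{5}
$$

*Step 3: The tree family.* Define recursively
$$
x_0(\omega)=\omega,\qquad x_c(\omega)=Z_c\big(x_{c^-}(\omega)\big).
$$
Thus $x_c(\omega)$ is either $\omega$ or a member of $\Pi_c$. Call an event $A$ of class $k$ a *representative* if $A\in\Pi_k$, and in that case set
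$$
\tilde A=\{\omega:\ x_c(\omega)=Z_c(A)\text{ for all }c\in G(k)\}\in\sigma(A_1,\dots,A_n).
$$
For any $c\ge k$, the sequence $c,c^-,(c^-)^-,\dots$ contains some $c'\in G(k)$, and $x_c$ is a function of $x_{c'}$. Hence $x_c$ is constant on $\tilde A$ for every $c\ge k$.

If $B$ is a representative of class at least $k$, membership in $\tilde B$ depends only on these $x_c$. So $\tilde A\subseteq\tilde B$ or $\tilde A\cap\tilde B=\emptyset$, and we have a tree family.

*Step 4: The part of $A$ that is lost.* Fix a representative $A$ of class $k$. For $c\in H(k)$, let
$$
E_c=\bigcup_{M\in\Pi_{c^-}}\{\omega\in M:Z_c(\omega)\ne Z_c(M)\},
$$
with $E_c=\emptyset$ if $c^-=0$. By (5), $A$ precedes every $M\in\Pi_{c^-}$, so $M\prec A$ or $M\perp A$. Using (4) and Lemma A.2, with sums over $M\in\Pi_{c^-}$,
$$
\mathbb P(A\cap E_c)\le\sum_{M\prec A}3\varepsilon p_M+\sum_{M\perp A}\varepsilon p_Mp_A\le6\varepsilon p_A+2\varepsilon p_A .
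$$

Suppose that $\omega$ lies in none of the sets $E_c$, $c\in H(k)$. We show by induction, using (5), that $x_c(\omega)=Z_c(\omega)$ for all $c\in H(k)$. If $x_{c^-}(\omega)=\omega$, this is the definition. Otherwise $x_{c^-}(\omega)=Z_{c^-}(\omega)$ is some $M\in\Pi_{c^-}$ containing $\omega$, and $\omega\notin E_c$ gives $Z_c(M)=Z_c(\omega)$.

Such an outcome belongs to $\tilde A$ as soon as $Z_c(\omega)=Z_c(A)$ for all $c\in G(k)$. Applying (4) to $A$, we obtain
$$
\mathbb P(A\setminus\tilde A)\le8d\varepsilon p_A+3d\varepsilon p_A=11d\varepsilon p_A .
$$

*Step 5: The part that is added.* Write $F(k)=\{j_1<\dots<j_r\}$, where $j_r=k$ and $r\le d$. Put $\mathcal M_r=\{A\}$ and, for $i<r$,
$$
\mathcal M_i=\{M\in\Pi_{j_i}:Z_{j_{i+1}}(M)\in\mathcal M_{i+1}\}.
$$
Let $S_i=\sum_{M\in\mathcal M_i}p_M$. Applying Lemma A.2 to the members of $\mathcal M_i$ with a given label yields $S_i\le S_{i+1}/(1-3\varepsilon)$. Hence $S_i\le p_A/(1-3d\varepsilon)\le2p_A$.

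Let $\omega\in\tilde A\setminus A$, and consider $x_{j_1}(\omega),\dots,x_{j_r}(\omega)=A$. The first event in this sequence contains $\omega$, all later entries are events, and the last one does not contain $\omega$. So $\omega\in M\setminus Z_{j_{i+1}}(M)$ for some $i<r$ and $M\in\mathcal M_i$. Therefore
$$
\mathbb P(\tilde A\setminus A)\le\sum_{i<r}\varepsilon S_i\le2d\varepsilon p_A .
$$

*Step 6: The remaining events.* Steps 4 and 5 give $\mathbb P(A\Delta\tilde A)\le13d\varepsilon p_A$ for representatives. If $A$ has class $k$ and is not a representative, then $B=Z_k(A)$ precedes $A$ and is therefore a representative of class $k$. Set $\tilde A=\tilde B$. Since $p_B\le e^\varepsilon p_A$ and $\varepsilon\le\frac16$,
$$
\mathbb P(A\Delta\tilde A)\le(e^\varepsilon-1+2\varepsilon)p_A+13d\varepsilon e^\varepsilon p_A\le20d\varepsilon p_A .
$$
The claim follows from $p_A\le2s(A)$. ∎

**Proof of Proposition 4.3.** *Step 1: The family.* Put $L=2^d$ and $\beta=\varepsilon/2$, so that $d\beta\le\frac18$. Take fair bits $\xi_1,\dots,\xi_L$ and a Bernoulli($\beta$) variable $\zeta_D$ for each dyadic block $D\subseteq\{1,\dots,L\}$, all independent. Consider the decreasing $\sigma$-fields
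$$
\mathcal G_k=\sigma\big(\xi_j:\ j\ge k;\ \ \zeta_D:\ \min D>k\big),\qquad 1\le k\le L .
$$
For each $k$ and each atom $a$ of $\mathcal G_k$, the family contains the level-$k$ event
$$
A=a\cap\{\zeta_D=0\text{ for all }D\text{ with }k\in D^+\}.
$$
The variables in the last condition number at most $d$ and are independent of $\mathcal G_k$. Hence $\frac78\mathbb P(a)\le p_A\le\mathbb P(a)\le\frac12$. As $\mathbb P(a)\ge2^{-L}\beta^{L-1}$, we also have $p_A\ge(\varepsilon/4)^L$.

*Step 2: Pairwise dependence.* Distinct events of the same level are disjoint. Let $A$ and $B$ come from atoms $a$ and $b$ at levels $k<l$. If $a\not\subseteq b$, they are disjoint. If $a\subseteq b$, then $p_A\le\mathbb P(a)\le\frac12\mathbb P(b)\le p_B$, and the blocks $D$ with $l\in D^+$ are of three kinds.

- If $k\in D^+$, then $\zeta_D=0$ on $A$.
- If $k<\min D$, then $\zeta_D$ is constant on $a$.
- Exactly one block has $k\in D^-$, and its variable $\zeta_D$ is independent of $A$.

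If a variable of the second kind equals 1 on $a$, then $A\cap B=\emptyset$. Otherwise $\mathbb P(A\setminus B)=\beta p_A\le\varepsilon p_A(1-p_B)$, and $C(A,B)\ge1-\varepsilon$ by (1).

*Step 3: The cost of one pair of levels.* Let a tree family approximate this family with relative error $\eta$. We may assume $\eta\le\frac18$, as the claimed bound is smaller. For $a\subseteq b$ as above,
$$
\mathbb P(\tilde A)\le\tfrac9{16}\mathbb P(b)<\tfrac{49}{64}\mathbb P(b)\le\mathbb P(\tilde B),\qquad\mathbb P(\tilde A)+\mathbb P(\tilde B)\le\tfrac{27}{32}<1 .
$$
So the null cell of this pair is $\tilde A\setminus\tilde B$ or $\tilde A\cap\tilde B$.

Let $R_k$ be the union of the sets $A\Delta\tilde A$ over level $k$. The events of one level are disjoint, so $\mathbb P(R_k)\le\eta$.

Among the $d$ variables $\zeta_{D'}$ with $k\in D'$, let $O_k$ be the event that all vanish. For $D\ni k$, let $T_{k,D}$ be the event that $\zeta_D=1$ and the others vanish. With $\gamma=\beta/(1-\beta)$, define
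$$
f(k,D)=\mathbb P(R_k\cap T_{k,D})+\gamma\,\mathbb P(R_k\cap O_k).
$$
For fixed $k$, these $d+1$ events are disjoint, and $d\gamma\le1$. Thus
$$
\sum_{D\ni k}f(k,D)\le\mathbb P(R_k)\le\eta . \tag{6}
$$

Now fix $D$, $k\in D^-$ and $l=k+|D|/2$. Let $W$ be the event that $\zeta_{D'}=0$ for every block $D'\ne D$ containing $k$ or $l$. Then $\mathbb P(W)\ge1-2d\beta\ge\frac34$.

Let $a$ be an atom of $\mathcal G_k$, let $b\supseteq a$ be an atom of $\mathcal G_l$, and let $A,B$ be the corresponding events. On $a\cap W$, the event $A$ occurs, and $B$ occurs exactly when $\zeta_D=0$. By (O), the set $R=R_k\cup R_l$ therefore contains $a\cap W\cap\{\zeta_D=1\}$ or $a\cap W\cap\{\zeta_D=0\}$, up to a null set. Since $\zeta_D$ is independent of $a\cap W$, both cases give
$$
\mathbb P(R\cap a\cap W\cap\{\zeta_D=1\})+\gamma\,\mathbb P(R\cap a\cap W\cap\{\zeta_D=0\})\ge\beta\,\mathbb P(a\cap W).
$$
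We sum over $a$ and use $W\cap\{\zeta_D=1\}\subseteq T_{k,D}\cap T_{l,D}$ and $W\cap\{\zeta_D=0\}\subseteq O_k\cap O_l$. This yields
$$
f(k,D)+f(l,D)\ge\tfrac34\beta . \tag{7}
$$

*Step 4: Summation.* There are $dL/2$ inequalities (7), and each term $f(k,D)$ with $k\in D$ occurs in exactly one of them. By (6), $L\eta\ge\frac{dL}2\cdot\frac34\beta$, that is, $\eta\ge\frac3{16}d\varepsilon$. ∎

### A.3 Proofs for the Results in Section 5

**Proof of Proposition 5.1.** All four cells have probability at least $p/2$. By (O), one of the two errors is at least $p/4\ge s(A)/4$. The odds ratio is $(2-3p)/p$, which tends to infinity.

The Gaussian copula $G_\rho$ is increasing in $\rho$ and satisfies $G_\rho(p,p)/p\to0$ as $p\to0$ for every $\rho<1$ (Sibuya, 1960). The solution $\rho$ of $G_\rho(p,p)=p/2$ therefore tends to 1. ∎

**Proof of Proposition 5.2.** Put $h=\sqrt\varepsilon/2$. Every odds ratio is at least $(2-\varepsilon)/\varepsilon\ge1/\varepsilon$. For a pair with $t=p_B-p_A\ge0$, let $v=\mathbb P(A\setminus B)$. The product of the two diagonal cells is at most $\frac14$, so $v(v+t)\le h^2$. Hence $v\le h$ and $v\le2h^2/(h+t)$.

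Choose a maximal subfamily whose probabilities are at least $h$ apart, and order it by increasing probability. Every event $A$ has a representative $R$ in this subfamily with $|p_A-p_R|<h$, and then $\mathbb P(A\Delta R)\le3h$.

Apply Proposition 3.3 to the subfamily with $\Theta=\mathbb R\times(0,\infty)$ and
$$
\mu(du,dy)=\frac{4h^2}{(h+y)^3}\,du\,dy,\qquad I=\{i:u\le p_i\le u+y\},\qquad\pi_i=\frac1{1+y/h}.
$$
Its assumptions hold because $|I|\le1+y/h$ and $\mu\{i,j\in I\}=2h^2/(h+p_j-p_i)$ for $i<j$. We obtain
$$
b_i=2h\int_1^\infty\frac{(x-1)\log_2x}{x^3}\,dx=\frac{3h}{2\log2}<3h .
$$
Giving each event the approximation of its representative leads to an error of at most $6h=3\sqrt\varepsilon$.

For the last claim, take $p_A=p_B=\frac12$ and $Q=1-\varepsilon$. The off-diagonal cells both have probability $1/\big(2+2\sqrt{(2-\varepsilon)/\varepsilon}\big)\ge\sqrt\varepsilon/5$, and (O) applies. ∎

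### A.4 Additional Lemmas

**Lemma A.1.** *Let $J_1,\dots,J_n$ be adjacent intervals, ordered from left to right, with lengths $w_1,\dots,w_n>0$. For $i<j$, put*
$$
K_{ij}=\int_{J_i}\int_{J_j}\frac{dy\,dx}{y-x}.
$$

*(i) For a set $I$ of consecutive indices and $w_I=\sum_{i\in I}w_i$,*
$$
\sum_{i<j,\ i,j\in I}K_{ij}=\sum_{i\in I}w_i\log\frac{w_I}{w_i}.
$$

*(ii) For every $z\in\{0,1\}^n$, there is a nondecreasing $\tilde z\in\{0,1\}^n$ with*
$$
\sum_iw_i|z_i-\tilde z_i|\le\frac1{2\log2}\sum_{i<j}K_{ij}\,z_i(1-z_j).
$$

**Proof.** For two adjacent intervals of lengths $a$ and $b$, the double integral equals $(a+b)\log(a+b)-a\log a-b\log b$. Adding one interval at a time gives (i).

For (ii), the minimum of the left side over $\tilde z$ and the right side are both continuous and homogeneous of degree one in $w$. We may therefore assume that the weights are integers.

Now split each $J_i$ into unit intervals carrying the symbol $z_i$. This leaves the right side unchanged. It also leaves the minimum unchanged, since the cost of switching from 0 to 1 at a given point is affine on each $J_i$. So we may assume that all $w_i=1$.

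Read 1 as an opening bracket and 0 as a closing bracket, and match brackets in the usual way. Let $m$ be the number of matched pairs. No matched pair encloses an unmatched symbol, and all unmatched zeros precede all unmatched ones.

Let $\tilde z$ switch from 0 to 1 directly after the last unmatched zero, or be constantly 1 if there is none. It agrees with every unmatched symbol and has exactly one error in each matched pair. Its cost is thus $m$.

Let $N_1$ and $N_0$ be the unions of the intervals carrying 1 and 0, respectively. It remains to show that
$$
\iint_{x\in N_1,\ y\in N_0,\ x<y}\frac{dx\,dy}{y-x}\ge2m\log2 . \tag{8}
$$
If $[a,a+1]$ and $[b-1,b]$ form a matched pair, call $a+t$ and $b-t$ partners for $0<t<1$. Denote the partner of a point by a prime. The intervals spanned by partners are nested or disjoint, and exactly half of each belongs to $N_0$.

Since $1/(y-x)$ decreases in $y$, every matched $x\in N_1$ satisfies
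$$
\int_{N_0\cap(x,x')}\frac{dy}{y-x}\ge\int_{(x+x')/2}^{x'}\frac{dy}{y-x}=\log2 .
$$
So the pairs $(x,y)\in N_1\times N_0$ with $x$ matched and $x<y<x'$ contribute at least $m\log2$ to (8). By symmetry, so do the pairs with $y$ matched and $y'<x<y$. No pair is counted twice, because $y'<x<y<x'$ would give two crossing intervals. This proves (8). ∎

**Lemma A.2.** *Let $0<\varepsilon\le\frac16$. Let $\mathcal M$ be a finite family of events with $\mathbb P(M\cap M')\le\varepsilon p_Mp_{M'}$ for distinct members, and put $S=\sum_{M\in\mathcal M}p_M$. Then $S\le2$. If, in addition, an event $A$ satisfies $\mathbb P(M\setminus A)\le\varepsilon p_M$ for all $M\in\mathcal M$, then*
$$
S\le\frac{p_A}{1-3\varepsilon}\le2p_A .
$$

**Proof.** Let $N=\sum_{M\in\mathcal M}1_M$. Then $S^2\le\mathbb EN^2\le S+\varepsilon S^2$, so $S\le1/(1-\varepsilon)\le2$. Under the additional assumption, the Cauchy–Schwarz inequality gives
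$$
(1-\varepsilon)^2S^2\le\big(\mathbb E[N1_A]\big)^2\le p_A(S+\varepsilon S^2).
$$
The claim follows from $(1-\varepsilon)^2-\varepsilon p_A\ge1-3\varepsilon$. ∎
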